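# Closed-Form Convex Hulls for Disjunctions with Shared Linear Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we extend the convexification theorem of Tawarmalani, Richard and Chung from orthogonal disjunctions to disjunctions whose terms have variables in common. Shared variables must enter the description of each term linearly, while the other variables may enter through positively-homogeneous functions. Under the remaining hypotheses of that theorem, we describe the convex hull, up to closure, by a nested expression in sums and minima that uses no new variables. Its size is at most $2M^{(d+1)2^{d+1}}$, where $M$ measures the input and $d$ is the treedepth of the overlap. Orthogonal disjunctions are the case $d=0$. We then show that the theorem is sharp for expressions built from affine functions by sums, minima and maxima. A class of overlap patterns admits such descriptions of polynomial size for all unions of polytopes if and only if its treedepth is bounded, and the optimal exponent is $\Theta(d2^d)$. As an application, we obtain the closed convex hull of certain polynomial covering sets with a fixed number of bounded or discrete variables.

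## 1 Introduction and Motivation

The convex hull of a union of convex sets can be described by introducing a copy of the variables for each set; see Balas [1] and Ceria and Soares [6]. Tawarmalani, Richard and Chung [15, Theorem 2.1] showed that no new variables are needed when the sets lie in orthogonal subspaces and are described by positively-homogeneous functions. Orthogonality, however, is easily lost. Consider

$$S=\{(x,z_1,z_2,z_3)\in[0,3]\times\mathbb R^3_+ \mid x+z_1z_2+z_3\ge 4\}.$$

If the bound $x\le 3$ is ignored, their theorem gives the inequality $x+2\sqrt{z_1z_2}+z_3\ge4$. With the bound, $x$ cannot meet the requirement alone. The hull is then generated by a subset in the variables $(x,z_1,z_2)$ and a subset in the variables $(x,z_3)$, and these subsets share $x$. We will see that the closed convex hull of $S$ needs exactly one more inequality,

$$\frac x3+\sqrt{z_1z_2}+z_3\ge2,$$

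which cuts off the point $(3,\frac12,\frac12,0)$.

Descriptions without copies of the variables are known in several other situations. Balas et al. [2] treat polytopes in different spaces and polymatroids on a common ground set. Vielma [16] generalizes the orthogonal construction and several others to sets with related geometry, such as nearly homothetic sets or orthogonal monotone sets to which an orthant is added. Qu and Lee [11] show that, for polytopes in a space of fixed dimension with one indicator variable each, all facets of the hull can be listed in polynomial time. In [12] they treat generalized cross polytopes of any dimension. When the terms overlap, these results restrict either their shape or their dimension. In the other direction, Conforti et al. [7] show that a polynomial-size linear formulation for a union of two polytopes may need linearly many new variables.

In this paper, we ask how much overlap a closed form can tolerate. The number of inequalities is not a suitable measure, since it is exponential already for orthogonal terms. The description in [15] is short because these inequalities can be grouped into constraints such as $\sum_i\min_j t_{ij}(z_i)\ge1$. We therefore measure the size of a nested expression of this kind.

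When shared variables enter linearly, the answer is governed by the treedepth $d$ of the overlap. For fixed $d$ we obtain an expression of polynomial size. There is no limit on the number of terms, on their dimensions, or on the total number of shared variables, and the unshared variables may enter nonlinearly. Conversely, every class of overlap patterns of unbounded depth contains unions of polytopes that need expressions of superpolynomial size, even if maxima are allowed. To our knowledge, neither statement was known.

In Section 2, we prove the convexification theorem and show that linearity in the shared variables cannot simply be dropped. In Section 3, we apply it to polynomial covering sets. In Section 4, we prove the matching lower bounds. We conclude in Section 5.

## 2 Convexification of Overlapping Disjunctive Sets

In this section, we state and prove the main theorem, and then work out the cases of no shared variable and of one shared variable. We write $\operatorname{conv}$, $\operatorname{cl}$ and $0^+$ for convex hull, closure and recession cone, and $\operatorname{proj}$ for projection onto the $(x,z)$ variables. We let $N=\{1,\dots,n\}$, write $w_U$ for the restriction of $w$ to an index set $U$, and pad vectors with zeros when necessary.

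**Definition 2.1.** A *pattern* is a family $(V_i)_{i\in N}$ of subsets of a finite set $V$ in which every $v\in V$ occurs at least twice. A rooted forest on $V$ is *compatible* with the pattern if each $V_i$ lies on a path from a root to a leaf. Its height is the largest number of vertices on such a path. The *depth* of the pattern is the least height of a compatible forest, and is $0$ if $V=\emptyset$.

Thus the depth is the treedepth of the graph in which every $V_i$ is made a clique. Suppose, for instance, that a term selects a plant and a technology for that plant. If all terms share a cost variable and the terms of each plant share a throughput variable, then the depth is at most two, however many plants there are.

**Definition 2.2.** An *expression* is a binary tree whose leaves are affine functions and whose inner nodes are labeled $+$, $\min$ or $\max$. Its *size* is its number of leaves. It is *concave* if $\max$ does not occur.

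Multiplication by constants of either sign can be moved to the leaves without changing the size. A subexpression used twice must be written twice, since naming it would introduce a new variable.

**Theorem 2.3.** *Let $(V_i)_{i\in N}$ be a pattern of depth $d$. Let $S$ be a set of points $(x,z_1,\dots,z_n)$, where $x\in\mathbb R^V$ and each $z_i$ is a vector, and let $S_i\subseteq S$ for $i\in N$. Assume that:*

*(A1) on $S_i$, we have $z_j=0$ for $j\ne i$ and $x_v=0$ for $v\notin V_i$;*

*(A2) $S\subseteq\operatorname{conv}(\bigcup_i S_i)$;*

*(A3) $\operatorname{conv}(S_i)\subseteq\operatorname{proj}A_i\subseteq\operatorname{cl}\operatorname{conv}(S_i)$, where*

$$A_i=\{(x,z_i,u_i)\mid x\in\mathbb R^{V_i},\ (z_i,u_i)\in D_i,\ \langle a_{ij},x\rangle+t_{ij}(z_i,u_i)\ge b_{ij}\ \ \forall j\in J_i\},$$

*$J_i$ is finite, $a_{ij}\in\mathbb R^{V_i}$, and each $t_{ij}$ is real-valued and positively-homogeneous on a cone $D_i$ containing the origin;*

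*(A4) $\operatorname{proj}C_i\subseteq0^+\big(\operatorname{cl}\operatorname{conv}(\bigcup_k S_k)\big)$, where $C_i$ is obtained from $A_i$ by replacing every $b_{ij}$ with $0$.*

*Let $M=2|V|+2+\sum_i(|J_i|+2)$ and $\kappa=\min\{|V|+1,\,2^{d+1}-1\}$. Then there is a concave expression $\Phi(x,\tau)$, nondecreasing in $\tau=(\tau_{ij})$ and of size at most*

$$2M^{(d+1)(\kappa+1)}\le 2M^{(d+1)2^{d+1}},$$

*such that the set*

$$X=\big\{(x,z,u)\ \big|\ (z_i,u_i)\in D_i\ \forall i,\ \ \Phi\big(x,(t_{ij}(z_i,u_i))_{i,j}\big)\ge0\big\}$$

*satisfies $\operatorname{conv}(S)\subseteq\operatorname{proj}X\subseteq\operatorname{cl}\operatorname{conv}(S)$. Moreover, $\operatorname{proj}X=\operatorname{cl}\operatorname{conv}(S)$ in each of the following cases:*

*(a) every $\operatorname{proj}A_i$ is closed, $\operatorname{proj}C_i=0^+(\operatorname{cl}\operatorname{conv}S_i)$, and vectors $\psi_i\in\operatorname{proj}C_i$ sum to zero only if all of them are zero;*

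*(b) there are no variables $u_i$, the cones $D_i$ are closed, and the functions $t_{ij}$ are continuous. In this case (A2) may be weakened to $S\subseteq\operatorname{cl}\operatorname{conv}(\bigcup_iS_i)$.*

We comment on the statement before proving it. Assumptions (A2)–(A4) are the counterparts of those in [15], and (A1) replaces orthogonality. The variables $u_i$ occur only if they already occur in the descriptions of the terms. As in [15, Proposition 2.6], (A4) is automatic when the $S_i$ are nonempty and the $t_{ij}$ are concave, because then $A_i+C_i\subseteq A_i$.

The expression is given explicitly in (5) and (6) below. Claims 1 and 2 of the proof follow the usual lifting and projection arguments of disjunctive programming [1, 6, 15]. The main step is Claim 3, which shows that the coefficients along any one path of the forest take few values. Related connections between depth and minimal linear dependencies appear in Briański et al. [5], and recursion over such a forest is standard in block-structured optimization [8].

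*Proof.* Let $Q$ be the set of $(x,z,u)$, with $(z_i,u_i)\in D_i$, for which there exist $\lambda_i\ge0$ and $x^i\in\mathbb R^{V_i}$ such that

$$\sum_i\lambda_i=1,\qquad\sum_ix^i=x,\qquad\langle a_{ij},x^i\rangle+t_{ij}(z_i,u_i)\ge b_{ij}\lambda_i\quad\forall i,j.\tag{1}$$

**Claim 1:** The assertions about $\operatorname{proj}X$ hold for $\operatorname{proj}Q$.

A point of $\operatorname{conv}(\bigcup_iS_i)$ is a convex combination, with weights $\lambda_i$, of points of the sets $\operatorname{conv}(S_i)$. If $\lambda_i>0$, lift the $i$th point to $A_i$ and multiply it by $\lambda_i$. If $\lambda_i=0$, use the zero vector. Homogeneity, which implies $t_{ij}(0)=0$, gives (1).

Conversely, suppose (1) holds. Then $(x^i,z_i,u_i)$ lies in $\lambda_iA_i$ if $\lambda_i>0$ and in $C_i$ if $\lambda_i=0$. By (A3) and (A4), $(x,z)\in\operatorname{cl}\operatorname{conv}(\bigcup_iS_i)$. Together with (A2), this proves both inclusions.

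In case (a), Theorem 9.8 of [14] applies to the nonempty sets $\operatorname{cl}\operatorname{conv}(S_i)$. It states that each point of their closed convex hull is a sum $\sum_i\chi_i$, where, for some convex weights $\lambda_i$, we have $\chi_i\in\lambda_i\operatorname{cl}\operatorname{conv}(S_i)$ if $\lambda_i>0$ and $\chi_i\in0^+(\operatorname{cl}\operatorname{conv}S_i)$ otherwise. These vectors lift to $\lambda_iA_i$ and $C_i$, which gives (1).

In case (b), the feasibility of (1) is a polyhedral condition on $x$ and the values $t_{ij}(z_i)$. Hence $Q$ is closed and equals $\operatorname{cl}\operatorname{conv}(\bigcup_iS_i)$. Under the weakened form of (A2), this is $\operatorname{cl}\operatorname{conv}(S)$. Claim 1 is proved.

It remains to construct $\Phi$ so that $X=Q$. Add a coordinate $0$ and put

$$\hat V=\{0\}\cup V,\qquad\hat V_i=\{0\}\cup V_i,\qquad\hat x=(-1,x),\qquad\hat a_{ij}=(b_{ij},a_{ij}).$$

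To encode $\lambda_i\ge0$, let $\hat J_i=J_i\cup\{*\}$, with $\hat a_{i*}=(-1,0)$ and $\tau_{i*}=0$. Call $B\subseteq\hat J_i$ *independent* if the vectors $\hat a_{ij}$, $j\in B$, are linearly independent. For $\omega\in\mathbb R^{\hat V_i}$, define

$$\phi_i(\omega)=\min\Big\{\langle\mu,\tau_i\rangle\ \Big|\ \mu\in\mathbb R_+^{\hat J_i},\ \sum_j\mu_j\hat a_{ij}=\omega,\ \operatorname{supp}\mu\text{ independent}\Big\}.\tag{2}$$

For fixed $\omega$, this is a minimum of linear functions of $\tau_i$, at most one for each independent set. An empty minimum is $+\infty$. For $w\in\mathbb R^{\hat V}$, put

$$\Theta(w)=\langle w,\hat x\rangle+\sum_i\phi_i(w_{\hat V_i}).\tag{3}$$

Let $R_i$ contain one generator of each extreme ray of $\{\mu\ge0\mid\sum_j\mu_j\hat a_{ij}=0\}$, and consider the inequalities

$$\langle\mu,\tau_i\rangle\ge0\qquad\forall i\in N,\ \mu\in R_i.\tag{4}$$

Finally, let $W$ be the set of $w$-parts of the vertices of the pointed polyhedron

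$$\Pi=\Big\{(w,\mu)\ \Big|\ w\in[-1,1]^{\hat V},\ \mu\ge0,\ \sum_j\mu_{ij}\hat a_{ij}=w_{\hat V_i}\ \ \forall i\Big\}.$$

**Claim 2:** Let $\tau_{ij}=t_{ij}(z_i,u_i)$. If $(x,z,u)\in Q$, then (4) holds and $\Theta(w)\ge0$ for all $w$. Conversely, if (4) holds and $\Theta(w)\ge0$ for all $w\in W$, then $(x,z,u)\in Q$.

With $\hat x^i=(-\lambda_i,x^i)$, system (1) reads $\sum_i\hat x^i=\hat x$ and $\langle\hat a_{ij},\hat x^i\rangle+\tau_{ij}\ge0$ for $j\in\hat J_i$. By Farkas' lemma and scaling, it is feasible if and only if $\langle w,\hat x\rangle+\sum_i\langle\mu_i,\tau_i\rangle$ is nonnegative on $\Pi$. This gives the first assertion.

For the second, (4) says that this linear function is nonnegative on the recession cone of $\Pi$. At a vertex $(w,\mu)$, every $\operatorname{supp}\mu_i$ is independent, since otherwise $\mu_i$ could be perturbed in both directions. The value at the vertex is therefore at least $\Theta(w)\ge0$. Claim 2 is proved.

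Place $0$ above the roots of a compatible forest of height $d$. This gives a tree on $\hat V$ of height $h=d+1$. Let $U_v$ be the path from $0$ to $v$, including both ends. By a *condition* on $w$, we mean a requirement of one of the forms

$$w_v=1,\qquad w_v=-1,\qquad w_{\hat V_i}\in\operatorname{span}\{\hat a_{ij}\mid j\in B\}\quad(B\subseteq\hat J_i\text{ independent}).$$

There are at most $2|\hat V|+\sum_i(|J_i|+2)^h\le M^h$ conditions. Let $W_v$ be the set of $\omega\in\mathbb R^{U_v}$ for which some consistent system of at most $\kappa$ conditions forces $w_{U_v}=\omega$. Then $|W_v|\le M^{h\kappa}$.

**Claim 3:** If $w\in W$, then $w_{U_v}\in W_v$ for every $v\in\hat V$.

Let $(w,\mu)$ be a vertex of $\Pi$. Consider the tight bounds on $w$ and the conditions given by the sets $\operatorname{supp}\mu_i$. Their only solution is $w$, because a second solution would give a direction in which $(w,\mu)$ can be moved both ways within $\Pi$.

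Write these conditions as linear equations, each supported on a single coordinate or within one set $\hat V_i$. Select $|\hat V|$ linearly independent equations. A nonzero term of their determinant allows us to label them $E_y$, $y\in\hat V$, so that $w_y$ occurs in $E_y$. Let $P_y$ be a root-to-leaf path containing the support of $E_y$. In particular, $y\in P_y$.

Start with $Y=U_v$. As long as some $y\in Y$ has $P_y\not\subseteq Y$, add $P_y$ to $Y$. At the end, the equations $E_y$, $y\in Y$, are $|Y|$ independent equations in the unknowns $w_Y$. They determine $w_{U_v}$ and come from at most $|Y|$ conditions.

To bound $|Y|$, let $n_l$ be the number of its vertices at level $l$, where the root has level $1$. The set $Y$ is closed under taking ancestors throughout the process. Hence $P_y$ adds only vertices below $y$, and at most one at each level. It follows that

$$n_l\le1+n_1+\dots+n_{l-1},$$

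so $n_l\le2^{l-1}$ and $|Y|\le\min\{|\hat V|,2^h-1\}=\kappa$. Claim 3 is proved.

We now write down the expression. Let $v(i)$ be the deepest vertex of $\hat V_i$, so that $\hat V_i\subseteq U_{v(i)}$. Working upward from the leaves, define for $\omega\in W_v$

$$F_v(\omega)=\omega_v\hat x_v+\sum_{i:\,v(i)=v}\phi_i(\omega_{\hat V_i})+\sum_{y\text{ child of }v}\ \min_{\omega'\in W_y:\ \omega'_{U_v}=\omega}F_y(\omega'),\tag{5}$$

and let

$$\Phi=\min\Big\{\min_{\omega\in W_0}F_0(\omega),\ \ \min_{i\in N,\ \mu\in R_i}\langle\mu,\tau_i\rangle\Big\}.\tag{6}$$

The subtrees of distinct children have no coordinate in common. Expanding (5) therefore gives

$$\min_{\omega\in W_0}F_0(\omega)=\min\{\Theta(w)\mid w_{U_v}\in W_v\ \ \forall v\}.$$

By Claim 3, the vectors on the right include all of $W$. By Claim 2, $X=Q$.

Whether a term equals $+\infty$ does not depend on $(x,\tau)$, and the overall minimum is finite because $0\in W$ and $\Theta(0)=0$. Deleting the infinite terms leaves a concave expression that is nondecreasing in $\tau$.

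Each $F_v(\omega)$ occurs at most once, because $\omega$ determines its restrictions to the ancestors of $v$. Hence (5) contributes at most

$$M^{h\kappa}\Big(|\hat V|+\sum_i(|J_i|+2)^h\Big)\le M^{h(\kappa+1)}$$

leaves. An element of $R_i$ is determined by its support, which has at most $h+1$ elements. The remaining leaves thus number at most $M^{h+1}\le M^{h(\kappa+1)}$. ∎

Given the forest, and for fixed $d$, the expression is obtained by solving polynomially many linear systems. Evaluating it also solves the separation problem: if $\Phi<0$ at a point, retaining a smallest argument of each minimum gives a violated valid inequality.

**Example 2.4.** Let $V=\emptyset$. Scale the inequalities and split $J_i$ into $J_i^+$, $J_i^-$ and $J_i^0$ according to whether $b_{ij}$ is $1$, $-1$ or $0$. Then $W_0=\{-1,0,1\}$, and $\Theta(\pm1)\ge0$ reads

$$\sum_i\min_{j\in J_i^+}t_{ij}\ge1,\qquad\sum_i\min\Big\{0,\min_{j\in J_i^-}t_{ij}\Big\}\ge-1.$$

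Inequalities (4) read $t_{ij}\ge0$ for $j\in J_i^+\cup J_i^0$, and $t_{ij}+t_{ik}\ge0$ for $j\in J_i^+$ and $k\in J_i^-$. This is system (2) of [15]. The last requirement in case (a) is automatic here, so Theorem 2.3 contains Theorem 2.1 of [15]. ∎

With one shared variable, each original inequality gives rise to one coupling constraint.

**Corollary 2.5.** *If all $V_i$ are the same singleton, then $X$ is described by (4) and*

$$a_{kl}x+\sum_{i\in N}\phi_i(\hat a_{kl})\ge b_{kl}\qquad\forall k\in N,\ l\in\hat J_k,$$

*where $(z_i,u_i)\in D_i$ and $\tau_{ij}=t_{ij}(z_i,u_i)$.*

*Proof.* These inequalities say that $\Theta(\hat a_{kl})\ge0$. By Claim 2, it suffices to show that one of them fails whenever $\Theta(w)<0$ for some $w$. Choose independent sets $B_i$ that attain $\phi_i(w)$. The planar cone $\bigcap_i\operatorname{cone}\{\hat a_{ij}\mid j\in B_i\}$ is pointed, contains $w$, and is generated by vectors among the $\hat a_{kl}$. On this cone, using the sets $B_i$ in (2) gives a linear overestimator of $\Theta$ that is exact at $w$. The overestimator is negative at some generator, and hence so is $\Theta$. ∎

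We next show that if a shared variable is allowed inside the functions $t_{ij}$, a description of the above type by radicals need not exist at all.

**Example 2.6.** In $\mathbb R^3_+$, let

$$S_1=\{(x,z_1,0)\mid\sqrt{xz_1}\ge1\},\qquad S_2=\{(x,0,z_2)\mid(x^4z_2)^{1/5}\ge1\}.$$

Their closed convex hull has recession cone $\mathbb R^3_+$. By the AM–GM inequality, $px+\beta_1z_1+\beta_2z_2\ge1$, with nonnegative coefficients, is valid exactly when $4p\beta_1\ge1$ and $p^4\beta_2\ge c:=4^4/5^5$. The hull is therefore $\{F\ge1\}$, where

$$F(x,z)=\inf_{p>0}\Big(px+\frac{z_1}{4p}+\frac{cz_2}{p^4}\Big).$$

On the open orthant, the minimizer is $p=\partial F/\partial x$, and it satisfies

$$xp^5-\tfrac14z_1p^3=4cz_2.$$

This equation is irreducible over $\mathbb C(x,z_1,z_2)$. As a polynomial in $p$, its left side has the critical point $0$ and two simple critical points, and the three critical values are distinct. The Galois group thus contains a transposition. Being transitive of degree five, it is the full symmetric group.

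Suppose the hull were given on the open orthant by finitely many inequalities $f_l\ge b_l$, with each $f_l$ continuous, positively-homogeneous, and built from arithmetic operations, radicals, minima and maxima. Every ray in the open orthant meets the hull, so the inequalities with $b_l=0$ are redundant. One of the others is tight on a relatively open part of $\{F=1\}$, and so $f_l=b_lF$ on an open cone. On a smaller open set, all minima and maxima in $f_l$ are resolved, and $F$ belongs to a radical extension of $\mathbb C(x,z_1,z_2)$. Such an extension is closed under differentiation. It then contains $p$, a contradiction. ∎

## 3 Nonlinear Valid Inequalities for Covering Sets with Bounded Variables

In this section, we consider covering sets in which some variables are bounded or discrete. Rahman and Mahajan [13] handle bounds on the integer variables of a mixed-integer bilinear covering set through suitably defined orthogonal sets. Here, the bounded variables may interact with every monomial, and we treat them as shared.

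For $i\in N$, with $n\ge2$, fix exponents $e_{il}>0$ with $p_i=\sum_le_{il}\ge1$. Let $t_i(z_i)=\prod_lz_{il}^{e_{il}/p_i}$. On the nonnegative orthant, this function is continuous, concave, nondecreasing and positively-homogeneous.

**Proposition 3.1.** *Let $\Xi\subseteq\mathbb R^k$ be nonempty and compact, let $c_i:\Xi\to(0,\infty)$ be continuous, and let*

$$S=\Big\{(x,z)\ \Big|\ x\in\Xi,\ z\ge0,\ \sum_ic_i(x)\prod_lz_{il}^{e_{il}}\ge1\Big\}.$$

*Put $\rho_i=c_i^{-1/p_i}$. Assume that $K_i=\operatorname{conv}\{(x,\tau)\mid x\in\Xi,\ \tau\ge\rho_i(x)\}$ is a polyhedron, given by $\langle a_{ij},x\rangle+\alpha_{ij}\tau\ge b_{ij}$ for $j\in J_i$. Then $\operatorname{cl}\operatorname{conv}(S)$ is the set $X$ of Theorem 2.3 for $V_i=\{1,\dots,k\}$ and $t_{ij}=\alpha_{ij}t_i$. The expression has size at most $2M^{(k+1)(k+2)}$.*

The assumption on $K_i$ holds if $\Xi$ is finite, and also if $\Xi$ is a polytope and $\rho_i$ is concave.

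*Proof.* Let $S_i$ consist of the points of $S$ with $z_j=0$ for $j\ne i$. It is defined by $x\in\Xi$ and $t_i(z_i)\ge\rho_i(x)$. The set $A_i=\{(x,z_i)\mid z_i\ge0,\ (x,t_i(z_i))\in K_i\}$ contains $S_i$, and it is convex because $\alpha_{ij}\ge0$.

If $(x,t_i(z_i))$ is a convex combination of points $(x^s,\tau^s)$ with $\tau^s\ge\rho_i(x^s)$, then $(x,z_i)$ is the same combination of the points $(x^s,\tau^sz_i/t_i(z_i))\in S_i$. Hence $A_i=\operatorname{conv}(S_i)$. Since $\Xi$ is bounded, $C_i=\{(0,z_i)\mid z_i\ge0\}$, and (A4) follows from the monotonicity of $t_i$.

Let $(x,z)\in S$ and $\theta_i=t_i(z_i)/\rho_i(x)$. From $\sum_i\theta_i^{p_i}\ge1$ and $p_i\ge1$, we get $\theta:=\sum_i\theta_i\ge1$. Put $\lambda_i=\theta_i/\theta$. If $\lambda_i>0$, then $(x,z_i/\lambda_i)\in S_i$. If $\lambda_i=0$, then $(0,z_i)\in C_i$. Thus $(x,z)\in\operatorname{cl}\operatorname{conv}(\bigcup_iS_i)$, and Theorem 2.3(b) applies. ∎

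**Corollary 3.2.** *Let $0<U<r$, and let*

$$S=\Big\{(x,z)\ \Big|\ 0\le x\le U,\ z\ge0,\ x+\sum_i\prod_lz_{il}^{e_{il}}\ge r\Big\}.$$

*Let $\ell_i$ be the affine function that agrees with $(r-x)^{1/p_i}$ at $0$ and $U$. Then $\operatorname{cl}\operatorname{conv}(S)$ is described by the bounds and*

$$\sum_{i\in N}\max\Big\{\frac{\ell_k(0)}{\ell_i(0)},\frac{\ell_k(U)}{\ell_i(U)}\Big\}\,t_i(z_i)\ge\ell_k(x)\qquad\forall k\in N.\tag{7}$$

*Proof.* Apply Proposition 3.1 with $c_i(x)=1/(r-x)$. Then $K_i$ is given by $0\le x\le U$ and $\tau\ge\ell_i(x)$. We use Corollary 2.5, in which (4) holds automatically because $t_i\ge0$.

Identify a vector $(b,a)$ with the function $b-ax$. The vectors $\hat a_{ij}$ become $\ell_i$, $-x$, $x-U$ and $-1$. The last three have $t_{ij}=0$ and generate all affine functions that are nonpositive on $[0,U]$. Hence

$$\phi_i(\ell)=t_i(z_i)\cdot\min\{\mu\ge0\mid\mu\ell_i\ge\ell\text{ on }[0,U]\}.$$

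The choice $\ell=\ell_k$ gives (7). The other choices give the bounds on $x$ and a trivial inequality. ∎

For the set in the introduction, $\ell_1=2-x/3$ and $\ell_2=4-x$, and (7) gives the two inequalities stated there.

## 4 Lower Bounds on the Size of Closed-Form Descriptions

In this section, we show that the dependence on depth in Theorem 2.3 is unavoidable. For nonempty polytopes $S_i$, the functions $t_{ij}$ are linear and $C_i=\{0\}$, so the theorem gives an expression in $(x,z)$ for the convex hull. We bound from below the size of every expression that describes this set, concave or not.

The idea of deriving formula lower bounds from polygons with many vertices appears in Hrubeš and Yehudayoff [10]. Hertrich and Stargalla [9] prove lower bounds for max-plus circuits with scalar multiplication that compute a prescribed function. In our setting only an upper-level set is prescribed, and the hard instance must fit an arbitrary pattern.

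**Definition 4.1.** A *trail* consists of distinct indices $i_1,\dots,i_p$ and distinct elements $v_1,\dots,v_{p-1}$, called *links*, such that $v_s\in V_{i_s}\cap V_{i_{s+1}}$. Its *weight* is $\sum_s|V_{i_s}|$. We denote the largest weight of a trail by $\pi$.

**Theorem 4.2.** *For every pattern and every integer $m\ge2$, there are nonempty polytopes $S_1,\dots,S_n$ satisfying (A1) with the following properties. Each $z_i$ has at most three coordinates, and $S_i$ is defined in its own variables by at most $5(|V_i|+1)m$ inequalities. Every expression $\Phi$ with $\operatorname{conv}(\bigcup_iS_i)=\{(x,z)\mid\Phi(x,z)\ge0\}$ has size at least $\frac12m^{\pi/36}$.*

We will construct a hull that a parabola enters and leaves many times. The first lemma shows that this forces a large expression. It uses the classical device of splitting a formula at a subformula of intermediate size; see Brent [4].

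**Lemma 4.3.** *Replace the leaves of an expression of size $s$ by polynomials of degree at most two in one variable. The line can be divided into at most $s^9$ intervals, on each of which the resulting function is such a polynomial.*

*Proof.* We use induction, the case $s=1$ being clear. For $s\ge2$, descend from the root, always to a larger child, until reaching a subexpression $G$ of size at most $2s/3$. Its size exceeds $s/3$. We claim that the whole expression equals

$$\max\{A,\min\{B,G+C\}\},$$

where each of $A,B,C$ is a constant, possibly infinite, or an expression of size at most $2s/3$.

Start with $(A,B,C)=(-\infty,+\infty,0)$ and move from $G$ to the root. At a node whose other argument is $E$, replace the triple by

$$(A+E,\,B+E,\,C+E),\qquad(\min\{A,E\},\min\{B,E\},C),\qquad\text{or}\qquad(\max\{A,E\},B,C),$$

according to whether the node is $+$, $\min$ or $\max$. Each leaf outside $G$ enters each component at most once, which proves the claim.

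By induction, there is a division into at most $4(2s/3)^9$ intervals on which $G$ and the finite ones among $A,B,C$ are polynomials of degree at most two. On each interval, the order of $A$, $B$ and $G+C$ changes at no more than six points. This gives at most $28(2s/3)^9\le s^9$ intervals. ∎

The second lemma is a convex, base-$m$ variant of the sawtooth approximation of the square due to Yarotsky [17]; see also Beach et al. [3]. Let $o_j$ be $1$ for odd $j$ and $0$ for even $j$, and define

$$c(y,y')=m^{-2}\max_{j=0,\dots,m}\big\{2jmy-j^2+o_j(1-2y')\big\}.$$

This function is convex and nonnegative. It is nondecreasing and $2$-Lipschitz in $y$. It is at most $2$ on $[0,1]^2$ and at most $4$ on $[0,2]\times[0,1]$. For $L\ge1$ and $\xi\in[0,1]$, let

$$H(\xi)=\min\Big\{\sum_{k=1}^Lm^{-2(k-1)}c(y_{k-1},y_k)\ \Big|\ y_0=\xi,\ y_L=0,\ y_1,\dots,y_{L-1}\in[0,1]\Big\}.$$

**Lemma 4.4.** *Let $\xi=am^{-L}$ with $a\in\{0,\dots,m^L\}$. If $a$ is even, then $H(\xi)=\xi^2$. If $a$ is odd, then $H(\xi)\ge\xi^2+m^{-2L}/L$.*

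*Proof.* Let $r_k=\operatorname{dist}(my_{k-1},2\mathbb Z)$. The nearest even and odd integers in $[0,m]$ are at distances $r_k$ and $1-r_k$ from $my_{k-1}$. Completing squares gives

$$c(y_{k-1},y_k)=y_{k-1}^2-m^{-2}y_k^2+m^{-2}\Delta_k,\qquad\Delta_k=\max\{y_k^2-r_k^2,\ (1-y_k)^2-(1-r_k)^2\}.$$

The objective therefore telescopes to $\xi^2+\sum_km^{-2k}\Delta_k$. We have $\Delta_k\ge(y_k-r_k)^2$, using the first argument if $y_k\ge r_k$ and the second otherwise. Also, $\Delta_k=0$ if $y_k=r_k$.

Put $q_k=\operatorname{dist}(m^{L-k}y_k,2\mathbb Z)$. Since $r_k\equiv\pm my_{k-1}\pmod2$,

$$|q_{k-1}-q_k|\le m^{L-k}|y_k-r_k|.$$

If $a$ is even, choose $y_k=r_k$ successively for $k<L$. Then $r_L=q_{L-1}=q_0=0=y_L$, so every $\Delta_k$ vanishes. If $a$ is odd, then $q_0=1$ and $q_L=0$. Hence $\sum_km^{-k}|y_k-r_k|\ge m^{-L}$, and the Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem 4.2.* Renumber the terms so that $1,\dots,p$ is a trail of weight $\pi$, with links $v_1,\dots,v_{p-1}$. We distribute the $L$ summands of $H$ along this trail. A link passes one number to the next term. Each term stores its intermediate numbers in its other shared coordinates, at a scale too small to disturb the links.

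**Step 1: Allocating coordinates.** For each $v\in V$ that is not a link, choose an *owner* $i$ with $v\in V_i$, taking $i>p$ if possible. For $i\le p$, let $E_i$ consist of the elements of $V_i$ other than $v_{i-1}$, $v_i$ and those owned by $i$. Here $v_0$ and $v_p$ are ignored.

Suppose $v$ lies in $n_v$ of the sets $V_1,\dots,V_p$. If $v$ is a link, it lies in $n_v-2\ge(n_v-2)/2$ of the sets $E_i$. Otherwise it lies in at least $n_v/2$ of them, because its owner is on the trail only if $n_v\ge2$. Hence $\sum_i|E_i|\ge\pi/2-(p-1)$.

Put $L_i=1+\lfloor|E_i|/2\rfloor$, $k_0=0$, $k_i=k_{i-1}+L_i$ and $L=k_p$. Then

$$L\ge\frac12\Big(p+\sum_i|E_i|\Big)>\frac\pi4.$$

Let $\gamma=m^{-2L}/L$ and $\varepsilon=\gamma/(8p^2)$.

**Step 2: Splitting the function $H$.** Term $i\le p$ is given the quantities

$$\eta_i\in[0,2],\qquad y_k\in[0,1]\quad(k_{i-1}<k\le k_i),\qquad\sigma_k\in[c(y_{k-1},y_k),2]\quad(k_{i-1}+2\le k\le k_i),$$

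where $y_L=0$. For every $i\in N$, define a polytope $P_i$ in the coordinates $(x,\xi,\theta)$ by the following rules.

1. If $i=1$, then $\xi=\eta_1$ and $\theta\in[0,2]$. If $1<i\le p$, then $x_{v_{i-1}}=-\eta_i$.
2. If $i<p$, then $x_{v_i}=y_{k_i}$.
3. If $i\le p$, the $2(L_i-1)$ quantities other than $\eta_i$ and $y_{k_i}$ are multiplied by $\varepsilon$ and placed in distinct coordinates of $E_i$.
4. Each coordinate owned by $i$ ranges over $[-1,0]$. All remaining coordinates are zero.

For $i\le p$, define on $P_i$ the function

$$g_i=m^{-2k_{i-1}}c(\eta_i,y_{k_{i-1}+1})+\sum_{k=k_{i-1}+2}^{k_i}m^{-2(k-1)}\sigma_k-\theta,$$

noting that $\theta=0$ unless $i=1$. For $i>p$, let $g_i=0$. Each $g_i$ is a maximum of at most $m+1$ affine functions, and $g_i\le5$ on $P_i$.

For $\xi\in[0,1]$ and $\theta\in[0,2]$, let

$$G(\xi,\theta)=\min\Big\{\sum_ig_i(\chi_i)\ \Big|\ \chi_i\in P_i,\ \sum_i\chi_i=(0,\xi,\theta)\Big\}.$$

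Let $\delta_v$ be the total placed in coordinate $v$ by rule 3, so that $0\le\delta_v\le2p\varepsilon\le1$. Besides fixing $\theta$, the equation $\sum_i\chi_i=(0,\xi,\theta)$ says that $\eta_1=\xi$, that $\eta_{i+1}=y_{k_i}+\delta_{v_i}$, and that the owner of each other coordinate $v$ contributes $-\delta_v$. These requirements can be met for every admissible choice of the $y_k$ and $\sigma_k$. The monotonicity and the Lipschitz property of $c$ now give

$$H(\xi)-\theta\ \le\ G(\xi,\theta)\ \le\ H(\xi)-\theta+4p^2\varepsilon\ =\ H(\xi)-\theta+\gamma/2.\tag{8}$$

**Step 3: Forming the disjunction.** Introduce coordinates $\zeta_1,\dots,\zeta_n$, and let $z_1=(\xi,\theta,\zeta_1)$ and $z_i=\zeta_i$ for $i>1$. With $e_i$ the $i$th unit vector, define

$$S_i=\Big\{\zeta\,(\chi,e_i)\ \Big|\ \chi\in P_i,\ \zeta>0,\ \frac1{2n}\le\frac1\zeta\le\frac1n-\frac{g_i(\chi)}{10n}\Big\}.$$

This set satisfies (A1). It is bounded, and it is nonempty because $g_i\le5$. Multiplying its constraints by $\zeta$ makes them linear in $(\zeta\chi,\zeta)$. We may replace $\zeta>0$ by $\zeta\ge0$: at $\zeta=0$, the homogenized constraints of $P_i$ admit only the zero vector, which violates the last constraint. Thus $S_i$ is a polytope defined by at most

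$$(|V_i|+1)(m+1)+2(|V_i|+2)+2\le5(|V_i|+1)m$$

inequalities.

Consider a representation of $(x,\xi,\theta,\zeta)=(0,\xi,\theta,\mathbf 1)$ as a convex combination of one point from each $S_i$. The weight $\lambda_i$ must be the reciprocal of the scale of the $i$th point. Such a representation therefore exists exactly when there are $\chi_i\in P_i$ summing to $(0,\xi,\theta)$ and numbers

$$\lambda_i\in\Big[\frac1{2n},\ \frac1n-\frac{g_i(\chi_i)}{10n}\Big]$$

summing to one. These intervals are nonempty and their left ends sum to $\frac12$. So the numbers $\lambda_i$ exist exactly when $\sum_ig_i(\chi_i)\le0$. Hence

$$(0,\xi,\theta,\mathbf1)\in\operatorname{conv}\Big(\bigcup_iS_i\Big)\iff G(\xi,\theta)\le0.\tag{9}$$

**Step 4: Counting alternations.** By (8), (9) and Lemma 4.4, the point $(0,\xi,\xi^2+\gamma/2,\mathbf1)$ with $\xi=am^{-L}$ lies in the hull for even $a$ and outside it for odd $a$. Along this parabola, $\Phi$ is thus alternately nonnegative and negative at $m^L+1$ points. A polynomial of degree at most two can alternate in this way at no more than three points. If $\Phi$ has size $s$, Lemma 4.3 gives $3s^9\ge m^L+1$, and so $s\ge\frac12m^{\pi/36}$. ∎

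Taking $m=2$ shows that overlap along a path is already too much. There are $n$ polytopes, each with at most four variables and thirty inequalities, such that only consecutive polytopes share a variable and every expression for their hull has size $2^{\Omega(n)}$.

To apply Theorem 4.2 to arbitrary classes, we compare $\pi$ with the depth.

**Lemma 4.5.** *Every pattern satisfies $d\le\pi$.*

*Proof.* Call a family of sets connected if its intersection graph is connected. We show, by induction on the number of sets, that for every member $V_i$ of a connected family there is a compatible forest whose height is at most the largest weight of a trail starting at $i$. The lemma then follows by treating components separately.

Arrange $V_i$ as a path. Delete the index $i$, and delete the elements of $V_i$ from all other sets. Each component of the remaining family contains an index $j$ whose original set meets $V_i$. Apply the induction hypothesis to this component and $j$, and hang the resulting forest below the path. This yields a compatible forest. A trail starting at $j$ in the reduced component can be preceded by $i$, using a link in $V_i\cap V_j$. This increases its weight by at least $|V_i|$, as required. ∎

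Define the *exponent* of a class of patterns as the infimum of the numbers $e$ for which there is a constant $C$ with the following property. Whenever nonempty polytopes satisfy (A1) for a pattern in the class, their convex hull is $\{\Phi\ge0\}$ for an expression of size at most $CM^e$.

**Corollary 4.6.**

*(i) A class of patterns has finite exponent if and only if its depth is bounded.*

*(ii) For $d\ge1$, the patterns of depth at most $d$ have exponent between $d2^d/36$ and $(d+1)2^{d+1}$.*

*(iii) For $k\ge1$, the patterns with at most $k$ shared variables have exponent between $k(k+1)/36$ and $(k+1)(k+2)$.*

*Proof.* The upper bounds follow from Theorem 2.3. For a fixed pattern, the instances of Theorem 4.2 have $M=O(m)$. Every class containing that pattern therefore has exponent at least $\pi/36$. Together with Lemma 4.5, this proves (i).

For (ii), let $V$ be the vertex set of a complete binary tree of height $d$. For each leaf, take two terms whose set $V_i$ is the path from the root to that leaf. The two terms of a leaf form a trail with that leaf as link. At an inner vertex, join the trails of its two subtrees using the vertex as link. The resulting trail contains all $2^d$ terms and has weight $d2^d$.

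For (iii), take $k+1$ terms that all share the same $k$ variables. They form a trail of weight $k(k+1)$. ∎

## 5 Conclusions

In this paper, we replaced the orthogonality assumption of [15] by bounded depth, for terms that are linear in their shared variables. We showed that, for expressions in sums, minima and maxima, no weaker condition on the pattern guarantees polynomial size, and we determined the worst-case exponent for each depth up to a constant factor.

Two questions remain open. Our bounds do not determine the exponent of every individual pattern up to a constant factor. The lower bound also does not cover descriptions that reuse subexpressions or apply other nonlinear operations.

## References

[1] E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

[2] E. Balas, A. Bockmayr, N. Pisaruk, and L. Wolsey. On unions and dominants of polytopes. *Mathematical Programming*, 99:223–239, 2004.

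[3] B. Beach, R. Hildebrand, and J. Huchette. Compact mixed-integer programming formulations in quadratic optimization. arXiv:2011.08823.

[4] R. P. Brent. The parallel evaluation of general arithmetic expressions. *Journal of the ACM*, 21:201–206, 1974.

[5] M. Briański, M. Koutecký, D. Král', K. Pekárková, and F. Schröder. Characterization of matrices with bounded Graver bases and depth parameters and applications to integer programming. arXiv:2202.05299.

[6] S. Ceria and J. Soares. Convex programming for disjunctive convex optimization. *Mathematical Programming*, 86:595–614, 1999.

[7] M. Conforti, M. Di Summa, and Y. Faenza. Balas formulation for the union of polytopes is optimal. arXiv:1711.00891.

[8] J. Cslovjecsek, F. Eisenbrand, C. Hunkenschröder, L. Rohwedder, and R. Weismantel. Block-structured integer and linear programming in strongly polynomial and near linear time. arXiv:2002.07745.

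[9] C. Hertrich and M. Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540.

[10] P. Hrubeš and A. Yehudayoff. Shadows of Newton polytopes. In *36th Computational Complexity Conference*, 2021.

[11] Y. Qu and J. Lee. On disjunction convex hulls by lifting. arXiv:2407.15244.

[12] Y. Qu and J. Lee. More on disjunctive convex hulls of generalized cross polytopes. arXiv:2610.05560.

[13] H. Rahman and A. Mahajan. Facets of a mixed-integer bilinear covering set with bounds on variables. *Journal of Global Optimization*, 74, 2019.

[14] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[15] M. Tawarmalani, J.-P. P. Richard, and K. Chung. Strong valid inequalities for orthogonal disjunctions and polynomial covering sets. Krannert Working Paper 1213, Purdue University, 2008. See also: Strong valid inequalities for orthogonal disjunctions and bilinear covering sets. *Mathematical Programming*, 124:481–512, 2010.

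[16] J. P. Vielma. Small and strong formulations for unions of convex sets from the Cayley embedding. arXiv:1704.03954.

[17] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.
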